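\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{How Far Rank-One Equivalence Extends: Decoupling of Independent Signals with Incoherent Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hussein Morsi and Rahman proved that even-order symmetric tensor factorization of fixed rank has the rank-one limiting free entropy, for centered i.i.d.\ priors under regularity hypotheses. We determine, up to an iterated logarithm, how far this decoupling extends when only the covariances of the signals are known. Let $K$ independent random vectors, with arbitrary laws and in any dimension, be summed and observed in standard Gaussian noise. Suppose that their covariances satisfy $\sum_{k<l}\Tr\Sigma_k\Sigma_l\le\delta\cE$, where $\cE$ is the total variance and $\delta$ is small. We prove that the mutual information is at least the sum of the $K$ separate ones minus $C\cE\ln K\ln\ln(1/\delta)/\ln(1/\delta)$. For $2\le K\le1/\delta$, a sparse spiked tensor model shows that the loss can be as large as $c\,\cE\ln K/\ln(1/\delta)$. As a consequence, in tensor factorization of size $N$ and any order $p\ge2$, with independent rows and bounded $2p$-th moments, the free entropy is asymptotically additive over $K$ independent blocks of columns of bounded size. This holds if all blocks but one are centered and $\ln K={\rm o}(\ln N/\ln\ln N)$, whatever the dependence between the columns of a block. The proof uses no variational formula. It rests on a basis-free noise sensitivity estimate for gradients of convex functions.
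\end{abstract}

\section{Introduction}
Many inference problems ask for several signals to be recovered from a single noisy sum. The spiked matrix and tensor models \cite{johnstone,MR} are standard examples, and a basic question about them is whether the spikes interfere with one another.

In the \textit{rank-$M$, order-$p$, symmetric spiked tensor model}, a matrix $X\in\R^{N\times M}$ is drawn from a known prior. For $\bi\in\cI:=\{\bi\in[N]^p:i_1\le\cdots\le i_p\}$, one observes
\begin{equation}\label{model}
Y_{\bi}=S_{\bi}+Z_{\bi},\quad
S_{\bi}=\sqrt{\frac{\lambda(p-1)!}{N^{p-1}}}\sum_{j=1}^MX_{i_1j}\cdots X_{i_pj},
\end{equation}
where the $Z_{\bi}$ are independent standard Gaussians and $\lambda>0$ is the signal-to-noise ratio (SNR). The Bayes-optimal \textit{free entropy}, that is, the normalized expected log-likelihood ratio against pure noise, is
\begin{equation}\label{free}
F_{N,M}=\frac1{NM}\Big(\tfrac12\E|S|^2-I(X;Y)\Big).
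\end{equation}

For i.i.d.\ rows, the limit of $F_{N,M}$ is given by a scalar variational formula when $M=1$ \cite{LMLKZ}, and by one over $M\times M$ matrices when $M$ is fixed \cite{LBM,CMX}. For $p=2$, a matrix formula is also available when $M={\rm o}(N^{1/20})$ \cite{reeves}. Barbier, Ko, and Rahman \cite{BKR} reduced the matrix formula to the scalar one for $p=2$ and reached $M={\rm o}(\sqrt{\ln N})$. Hussein Morsi and Rahman \cite{HR} obtained the reduction for all even $p$ and fixed $M$, and conjectured it for $M={\rm o}((\ln N)^{1/p})$. Both works require centered, bounded, i.i.d.\ entries, a regularity condition on the prior, and analyticity of the limit away from one critical SNR. For $p\ge3$, Chen, Handschy, and Lerman \cite{CHL} showed that the detection threshold is unchanged by a slowly growing number of independent spikes.

Rank-one equivalence says that the columns of $X$, although summed into one tensor, are asymptotically as informative as if each had a tensor of its own. This statement makes sense for any independent signals, and our goal is to find out how much of the structure of \eqref{model} it needs. We show that it needs only independence and near-orthogonality of the covariances. We then show by example that, at this level of generality, our error term and our restriction on the number of signals are optimal up to an iterated logarithm.

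\section{Outline and summary of results}
Throughout, $W$ and $Z$ are standard Gaussian vectors, independent of the signals. For a random vector $S\in\R^n$ with finite second moment, write $I(S):=I(S;S+W)$. For independent such vectors $S_1,\ldots,S_K$ with covariance matrices $\Sigma_1,\ldots,\Sigma_K$, define the \textit{defect}, \textit{energy}, and \textit{coherence} by
\begin{gather*}
\Delta:=\sum_{k=1}^KI(S_k)-I(S_1+\cdots+S_K),\\
\cE:=\sum_{k=1}^K\Tr\Sigma_k,\qquad\kappa:=\sum_{k<l}\Tr\Sigma_k\Sigma_l.
\end{gather*}
None of these changes when a signal is translated. We begin with some standard facts.

\begin{lemma}\label{basic}
The following hold.
\begin{enumerate}
\item We have $\Delta\ge0$.
\item The map $S\mapsto I(S)$ is continuous in $L^2$.
\item Let $S$ be bounded, let $C_t:=\Cov(S\mid\sqrt tS+W)$, and let $\mmse(t):=\E\Tr C_t$. Then
\begin{equation*}
\frac{d}{dt}I(\sqrt tS)=\frac12\mmse(t),\quad\mmse'(t)=-\E\Tr C_t^2.
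\end{equation*}
In particular, $\int_0^1\E\Tr C_t^2\,dt\le\Tr\Cov(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point 1) follows from the chain rule, since revealing the other signals can only increase the information about $S_k$. For point 2), split the noise into two parts of variances $1-\epsilon$ and $\epsilon$. This gives
\begin{align*}
I(S)&\le I(S'/\sqrt{1-\epsilon})+I((S-S')/\sqrt\epsilon)\\
&\le I(S')+\frac{\epsilon\,\E|S'|^2}{2(1-\epsilon)}+\frac{\E|S-S'|^2}{2\epsilon},
\end{align*}
and the same holds with $S$ and $S'$ exchanged. The identities in point 3) are from \cite{GSV,PP}.
\end{proof}

Our main theorem bounds the defect from above, and so bounds the mutual information from below.

\begin{theorem}\label{main}
Let $K\ge2$ and let $S_1,\ldots,S_K$ be independent random vectors in $\R^n$ with finite second moments. For every integer $\ell\ge2$,
\begin{equation}\label{mainbound}
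\Delta\le17\lceil\log_2K\rceil\frac{\ln\ell}{\ell}\,\cE+e^{3\ell}\kappa.
\end{equation}
In particular, there is an absolute constant $C$ such that, if $\kappa\le\delta\cE$ with $0<\delta\le e^{-8}$, then
\begin{equation}\label{rate}
I\Big(\sum_kS_k\Big)\ge\sum_kI(S_k)-C\,\frac{\ln K\,\ln\ln(1/\delta)}{\ln(1/\delta)}\,\cE.
\end{equation}
\end{theorem}

The matching example lies within the model \eqref{model}.

\begin{theorem}\label{example}
Let $p\ge2$, $\lambda>0$,\ $0<\delta\le e^{-2}$, and $2\le K\le1/\delta$. There exist $N$ and a prior on $\R^{N\times K}$ with bounded i.i.d.\ columns, centered if $p$ is even, for which the $K$ spikes in \eqref{model} satisfy $0<\kappa\le\delta\cE$ and
\begin{equation*}
\Delta\ge\frac1{160}\,\frac{\ln K}{\ln(1/\delta)}\,\cE.
\end{equation*}
\end{theorem}

Thus, as $\delta\to0$, every system with $\kappa\le\delta\cE$ and $\ln K={\rm o}(\ln(1/\delta)/\ln\ln(1/\delta))$ has $\Delta={\rm o}(\cE)$, while this fails for $K=\lfloor\delta^{-c}\rfloor$ with any fixed $c\in(0,1]$. Even for two signals, the error in \eqref{rate} cannot be improved to a power of $\delta$.

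To apply Theorem~\ref{main} to \eqref{model}, partition the columns of $X$ into $K$ blocks of sizes $M_1,\ldots,M_K\le d$. Let $F_N^{(k)}$ be the free entropy \eqref{free} of the rank-$M_k$ model that contains only block $k$.

\begin{corollary}\label{tensor}
Fix $p\ge2$, $d$, $D$, and $\lambda$. Assume the following hypotheses:
\begin{enumerate}
\item[\upshape(A1)] The $K$ blocks are independent, and each has independent rows, not necessarily identically distributed.
\item[\upshape(A2)] Every entry satisfies $\E|X_{ij}|^{2p}\le D^{2p}$.
\item[\upshape(A3)] Every entry outside the first block is centered.
\end{enumerate}
Then there is $C=C(p,d,D,\lambda)$ such that, for $N\ge e^{12}$,
\begin{equation*}
\Big|F_{N,M}-\sum_{k=1}^K\frac{M_k}MF_N^{(k)}\Big|\le C\Big(\frac{\ln K\ln\ln N}{\ln N}+\frac K{\sqrt N}\Big).
\end{equation*}
\end{corollary}

For a fixed centered i.i.d.\ prior and blocks of size one, this gives $F_{N,M}-F_{N,1}\to0$ whenever $\ln M={\rm o}(\ln N/\ln\ln N)$. Together with the rank-one formula of \cite{LMLKZ}, it recovers the main theorem of \cite{HR} without the parity, regularity, and analyticity hypotheses, on a range of ranks containing the one conjectured there. The corollary also allows the blocks to have different laws, and the entries in one row of a block to be arbitrarily dependent.

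\begin{remark}
We know of two earlier forms of decoupling for general laws. First, if fixed bounded signals are scaled by $\sqrt t$, then $\Delta=t^2\kappa/2+{\rm o}(t^2)$ as $t\to0$ \cite{PV}. This expansion is not uniform in the laws, as Theorem~\ref{example} shows. Second, interference whose noisy version is close to a Gaussian in relative entropy can be treated as Gaussian noise, by the Wasserstein continuity of entropy \cite{PW}. Neither covers spikes above their detection threshold, whereas Theorem~\ref{main} holds on both sides of every phase transition.
\end{remark}

The proof of Theorem~\ref{main} starts by bounding $\Delta$, for $K=2$, by the correlation of two posterior means computed from independent signals and \emph{the same} noise. Averaged over its signal, each posterior mean is the gradient of a convex function of the noise. Its Hermite components of high degree are controlled by point 3) of Lemma~\ref{basic}. Those of low degree are controlled by the next proposition.

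We call the indices of a tensor $A\in(\R^n)^{\otimes(q+1)}$ its \textit{legs} and number them $0,\ldots,q$. For a set $J$ of legs, let $A_{(J)}$ be the matrix whose rows are indexed by the legs in $J$ and whose columns are indexed by the others. We write $\|A\|_J$ for its operator norm, abbreviated to $\|A\|_j$ and $\|A\|_{0j}$ for $J=\{j\}$ and $J=\{0,j\}$. We write $\|A\|$ for the Euclidean norm, and $\|\cdot\|_*$ for the nuclear norm of a matrix.

\begin{proposition}\label{key}
Let $g:\R^n\to\R^n$ be a smooth gradient field that is bounded, as is each of its derivatives. Let $\ell\ge2$ and $1\le q\le\ell$ be integers. If $A\in(\R^n)^{\otimes(q+1)}$ satisfies $\|A\|_j\le\eta$ for $j=1,\ldots,q$, then
\begin{multline*}
|\langle\E\nabla^qg(W),A\rangle|\le(22\ell^2)^q\Big(\eta\,\E\|\nabla g(W)\|_*\\
+e^{-\ell}\|A\|\sqrt{\E|g(W)|^2}\Big).
\end{multline*}
\end{proposition}

For the gradient of a convex function, the nuclear norm is a trace, and is therefore easy to bound. The proposition plays the role of the theorem of Benjamini, Kalai, and Schramm \cite{BKS} that small influences force small low-degree coefficients; see \cite{KMS} for a Gaussian version. Those results measure influences in a fixed basis. Here there is no distinguished basis, because the range of $\nabla g(W)$ may rotate with $W$.

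\section{Properties of gradient fields}\label{s3}
We prove Proposition~\ref{key} by integrating by parts along one leg at a time. Contracting leg $0$ with a Gaussian vector may destroy the bounds on the other legs. The point is that, after a suitable splitting of $A$, it destroys at most one of them.

Define the \textit{marginal} $\rho_J(A):=A_{(J)}A_{(J)}^\T$. It has trace $\|A\|^2$ and operator norm $\|A\|_J^2=\|A\|_{J^c}^2$, and the partial trace of $\rho_{0j}(A)$ over leg $0$ is $\rho_j(A)$. If $P$ is an orthogonal projection acting only on legs outside $J$, then
\begin{equation}\label{mono}
\rho_J(PA)=A_{(J)}PA_{(J)}^\T\preceq\rho_J(A).
\end{equation}

\begin{lemma}\label{split}
Let $q\ge2$ and suppose that $\|A\|_j\le\eta$ for all $j\in[q]$. Set $c_0:=q$ and $c_1=\cdots=c_q:=1$. Then $A=A_0+\cdots+A_q$, where, for every $i$ and every $j\in[q]\setminus\{i\}$,
\begin{equation*}
\|A_i\|\le c_i\|A\|,\quad\|A_i\|_j\le c_i\eta,\quad\|A_i\|_{0j}\le c_i\eta.
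\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $\eta>0$. For $i\in[q]$, let $P_i$ be the spectral projection of $\rho_{0i}(A)$ onto its eigenvalues larger than $\eta^2$. It acts on legs $0$ and $i$. Set $A_i:=P_iA$. The first bound is then immediate and the second follows from \eqref{mono}.

For the third bound, take an orthonormal basis $(U_\alpha)$ of the range of $P_i$ and write $A_i=\sum_\alpha U_\alpha\otimes V_\alpha$. View $U_\alpha$ as a matrix with rows indexed by leg $0$ and columns by leg $i$. View $V_\alpha$ as a matrix with rows indexed by leg $j$ and columns by the legs other than $0,i,j$. Taking the partial trace of $\eta^2P_i\preceq\rho_{0i}(A)$ over leg $0$ gives the first of the relations
\begin{equation*}
\sum_\alpha U_\alpha^\T U_\alpha\preceq I_n,\qquad\sum_\alpha V_\alpha V_\alpha^\T=\rho_j(A_i)\preceq\eta^2I_n.
\end{equation*}
Let $u$ be a unit tensor on legs $0,j$ and $w$ a unit tensor on the other legs. View them as matrices with rows indexed by leg $0$ and leg $i$, respectively. By the Cauchy--Schwarz inequality,
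\begin{align*}
\langle A_i,u\otimes w\rangle&=\sum_\alpha\langle U_\alpha w,uV_\alpha\rangle\\
&\le\Big(\sum_\alpha\|U_\alpha w\|^2\Big)^{1/2}\Big(\sum_\alpha\|uV_\alpha\|^2\Big)^{1/2}\le\eta.
\end{align*}
Hence $\|A_i\|_{0j}\le\eta$.

Finally, set $A_0:=A-\sum_{i=1}^qA_i$. For any $j\in[q]$,
\begin{equation*}
A_0=(A-P_jA)-\sum_{i\in[q]\setminus\{j\}}A_i.
\end{equation*}
The marginal of $A-P_jA$ on legs $0,j$ is $(I-P_j)\rho_{0j}(A)$, which is dominated both by $\eta^2I$ and by $\rho_{0j}(A)$. So $A-P_jA$ obeys the three bounds with constant $1$, and the triangle inequality gives the bounds for $A_0$.
\end{proof}

Lemma~\ref{split} is an operator norm counterpart of the weak monotonicity of quantum entropy; see \cite{LKH} for a related operator inequality. Its repeated use below was suggested by the existence of pendant pairs for symmetric submodular functions \cite{queyranne}.

Write $A[Z]$ for the contraction of leg $0$ of $A$ with $Z$, so that $\E\|A[Z]\|^2=\|A\|^2$. We use the noncommutative Khintchine inequality with the constant of Buchholz \cite{buchholz}: if $H=\sum_\alpha Z_\alpha H_\alpha$ for real matrices $H_\alpha$, then
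\begin{multline}\label{khin}
\E\Tr(HH^\T)^\ell\le(2\ell-1)!!\\
\times\max\Big\{\Tr\Big(\sum_\alpha H_\alpha H_\alpha^\T\Big)^\ell,\ \Tr\Big(\sum_\alpha H_\alpha^\T H_\alpha\Big)^\ell\Big\}.
\end{multline}

\begin{lemma}\label{contract}
Let $\ell\ge2$ be an integer and $J\subseteq[q]$. Suppose that $\|A\|_j\le v$ and $\|A\|_{0j}\le v$ for all $j\in J$. Then there is a tensor $\widetilde A$, depending on $Z$, with $\|\widetilde A\|\le\|A[Z]\|$ and $\|\widetilde A\|_j\le11\sqrt\ell\,v$ for all $j\in J$, such that
\begin{equation*}
\E\|A[Z]-\widetilde A\|^2\le qe^{-2\ell}\|A\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Assume that $v>0$. Fix $j\in J$, write $R_j:=\rho_j(A[Z])$, and apply \eqref{khin} to $H=A[Z]_{(j)}$. The two sums in \eqref{khin} are the marginals of $A$ on $\{j\}$ and on the complement of $\{0,j\}$. Both have trace $\|A\|^2$ and operator norm at most $v^2$. Since $(2\ell-1)!!\le(2\ell)^{\ell-1}$,
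\begin{equation*}
\E\Tr R_j^\ell\le(2\ell v^2)^{\ell-1}\|A\|^2.
\end{equation*}
Let $Q_j$ be the spectral projection of $R_j$ onto $[0,121\ell v^2]$, acting on leg $j$. Then
\begin{align*}
\E\|(I-Q_j)A[Z]\|^2&\le(121\ell v^2)^{1-\ell}\,\E\Tr R_j^\ell\\
&\le(2/121)^{\ell-1}\|A\|^2\le e^{-2\ell}\|A\|^2.
\end{align*}
The $Q_j$ commute, so $Q:=\prod_{j\in J}Q_j$ is an orthogonal projection with $I-Q\preceq\sum_j(I-Q_j)$. By this and \eqref{mono}, $\widetilde A:=QA[Z]$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Set $b:=22\ell^2$. For $x\in\R^n$ and $1\le q\le\ell$, define
\begin{align*}
h_q(x)&:=\E\,g(x+\sqrt{q/\ell}\,Z),\\
\nu_q(x)&:=\E\|\nabla g(x+\sqrt{q/\ell}\,Z)\|_*,\\
\beta_q(x)&:=\big(\E|g(x+\sqrt{q/\ell}\,Z)|^2\big)^{1/2}.
\end{align*}
As $g$ is a gradient, $\nabla^qh_q(x)$ is a symmetric tensor of order $q+1$. For independent standard Gaussian vectors $Z_1,\ldots,Z_q$, integration by parts gives
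\begin{equation*}
\nabla^qh_q(x)=\ell^{q/2}\,\E\Big[g\Big(x+\frac{\sum_iZ_i}{\sqrt\ell}\Big)\otimes Z_1\otimes\cdots\otimes Z_q\Big].
\end{equation*}
The entries of $Z_1\otimes\cdots\otimes Z_q$ are orthonormal in $L^2$, so by Bessel's inequality,
\begin{equation}\label{bessel}
\|\nabla^qh_q(x)\|\le\ell^{q/2}\beta_q(x).
\end{equation}

We show by induction on $q$ that, for every $x$, every $\eta$, and every $A$ with $\|A\|_j\le\eta$ on all legs but at most one,
\begin{equation}\label{induct}
|\langle\nabla^qh_q(x),A\rangle|\le b^q\big(\eta\,\nu_q(x)+e^{-\ell}\|A\|\beta_q(x)\big).
\end{equation}
For $q=1$, this is the duality between the operator and nuclear norms.

Let $q\ge2$. By symmetry of $\nabla^qh_q(x)$, we may take the exceptional leg to be leg $0$. Set $x':=x+Z/\sqrt\ell$ and $\Theta:=\nabla^{q-1}h_{q-1}(x')$. Then $\E h_{q-1}(x')=h_q(x)$, $\E\nu_{q-1}(x')=\nu_q(x)$, and $\E\beta_{q-1}(x')^2=\beta_q(x)^2$. Integrating by parts along leg $0$ and using Lemma~\ref{split}, we have
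\begin{equation}\label{ibp}
\langle\nabla^qh_q(x),A\rangle=\sqrt\ell\sum_{i=0}^q\E\langle\Theta,A_i[Z]\rangle.
\end{equation}
Apply Lemma~\ref{contract} to $A_i$ with $v=c_i\eta$, taking $J=[q]\setminus\{i\}$ if $i\ge1$ and $J=[q]$ if $i=0$. The resulting tensor $\widetilde A_i$ has order $q$ and is bounded by $11\sqrt\ell\,c_i\eta$ on all legs but at most one. We may therefore use the induction hypothesis at $x'$, separately for each value of $Z$. Taking expectations and using the Cauchy--Schwarz inequality,
\begin{equation*}
\E|\langle\Theta,\widetilde A_i\rangle|\le c_ib^{q-1}\big(11\sqrt\ell\,\eta\,\nu_q(x)+e^{-\ell}\|A\|\beta_q(x)\big).
\end{equation*}
Moreover, Lemma~\ref{contract} and \eqref{bessel} give
\begin{equation*}
\E|\langle\Theta,A_i[Z]-\widetilde A_i\rangle|\le c_i\ell^{(q-1)/2}\sqrt q\,e^{-\ell}\|A\|\beta_q(x),
\end{equation*}
where $\ell^{(q-1)/2}\sqrt q\le\ell^{q/2}\le b^{q-1}$. So the $i$-th summand in \eqref{ibp} is at most
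\begin{equation*}
11\sqrt\ell\,c_ib^{q-1}\big(\eta\,\nu_q(x)+e^{-\ell}\|A\|\beta_q(x)\big)
\end{equation*}
in absolute value. Since $\sum_ic_i=2q\le2\ell$, this proves \eqref{induct}. Averaging \eqref{induct} over $x\sim\mathcal N(0,(1-q/\ell)I_n)$ proves the proposition.
\end{proof}

\section{Reduction to separate channels}\label{s4}
By translation and point 2) of Lemma~\ref{basic}, it suffices to prove \eqref{mainbound} for bounded, centered signals. We assume this throughout the section and first take $K=2$.

For $t\in(0,1]$ and $k=1,2$, let $a_k(y)$ and $C_k(y)$ be the mean and covariance of $S_k$ given $\sqrt tS_k+W=y$, suppressing $t$ from the notation. Averaging over the signal alone, define
\begin{equation*}
g_k(w):=\E\,a_k(\sqrt tS_k+w).
\end{equation*}
The function $\sqrt t\,a_k$ is the gradient of $y\mapsto\ln\E e^{\sqrt t\langle S_k,y\rangle-t|S_k|^2/2}$. Hence $g_k$ satisfies the hypotheses of Proposition~\ref{key}, and
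\begin{equation}\label{hess}
\nabla g_k(w)=\sqrt t\,\E\,C_k(\sqrt tS_k+w)\succeq0.
\end{equation}
We have $\E g_k(W)=0$. By Jensen's inequality and \eqref{hess},
\begin{equation}\label{gbounds}
\E\,g_k(W)g_k(W)^\T\preceq\Sigma_k,\quad\E\|\nabla g_k(W)\|_*\le\Tr\Sigma_k.
\end{equation}
The next lemma uses the conditioning argument of Stam and Blachman \cite{stam,blachman}.

\begin{lemma}\label{stamlemma}
We have $\Delta\le\int_0^1\E\langle g_1(W),g_2(W)\rangle\,dt$.
\end{lemma}
\begin{proof}
Let $Y:=\sqrt t(S_1+S_2)+W$, $\hat S:=\E[S_1+S_2\mid Y]$, and $\hat S_k:=a_k(\sqrt tS_k+W)$. By Lemma~\ref{basic},
\begin{equation*}
\Delta=\frac12\int_0^1\big(\E|\hat S|^2-\E|\hat S_1|^2-\E|\hat S_2|^2\big)\,dt.
\end{equation*}
By independence, $\hat S_1=\E[S_1\mid Y,S_2]$ and $\hat S_2=\E[S_2\mid Y,S_1]$. Thus $\hat S=\E[\hat S_1+\hat S_2\mid Y]$, and by Jensen's inequality the integrand is at most $2\E\langle\hat S_1,\hat S_2\rangle$. Given $W$, the vectors $\hat S_1$ and $\hat S_2$ are independent with means $g_1(W)$ and $g_2(W)$.
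\end{proof}

\begin{proposition}\label{two}
Inequality \eqref{mainbound} holds for $K=2$.
\end{proposition}
\begin{proof}
Set $b:=22\ell^2$ and $r:=\lfloor\ell/(2\ln b)\rfloor$, so that $b^r\le e^{\ell/2}$ and $r+1\le\ell$. Fix $t$ and define the symmetric tensors
\begin{equation*}
U_q:=\frac{\E\nabla^qg_1(W)}{\sqrt{q!}},\qquad V_q:=\frac{\E\nabla^qg_2(W)}{\sqrt{q!}}.
\end{equation*}
The Hermite expansion \cite[Ch.~2]{NP} and \eqref{gbounds} give, for any single leg $j$,
\begin{gather}
\E\langle g_1(W),g_2(W)\rangle=\sum_{q\ge1}\langle U_q,V_q\rangle,\nonumber\\
\sum_{q\ge1}\rho_j(U_q)\preceq\Sigma_1,\quad\sum_{q\ge1}q\|U_q\|^2=\E\|\nabla g_1(W)\|^2.\label{parseval}
\end{gather}
Here the choice of leg is immaterial by symmetry, and \eqref{parseval} holds likewise for $V_q$, $\Sigma_2$, and $g_2$.

We first treat the high degrees. By \eqref{parseval}, \eqref{hess}, and Jensen's inequality,
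\begin{equation*}
\sum_{q>r}|\langle U_q,V_q\rangle|\le\frac1{2(r+1)}\sum_{k=1}^2\E\Tr C_k(\sqrt tS_k+W)^2.
\end{equation*}
Point 3) of Lemma~\ref{basic} then gives
\begin{equation}\label{high}
\int_0^1\sum_{q>r}|\langle U_q,V_q\rangle|\,dt\le\frac{\cE}{2(r+1)}.
\end{equation}

For the low degrees, let $\Pi$ be the spectral projection of $\Sigma_2$ onto $[0,e^{-2\ell}]$ and let $\Pi_q:=\Pi^{\otimes(q+1)}$. We split
\begin{equation*}
\langle U_q,V_q\rangle=\langle(I-\Pi_q)U_q,V_q\rangle+\langle U_q,\Pi_qV_q\rangle.
\end{equation*}
The projection $I-\Pi_q$ is dominated by the sum of the $q+1$ projections $I_n-\Pi$ acting on single legs, and $I_n-\Pi\preceq e^{2\ell}\Sigma_2$. Hence \eqref{parseval} gives
\begin{equation*}
\sum_{q\le r}\|(I-\Pi_q)U_q\|^2\le(r+1)e^{2\ell}\kappa.
\end{equation*}
As $\sum_q\|V_q\|^2\le\cE$, it follows that
\begin{equation}\label{cross}
\sum_{q\le r}|\langle(I-\Pi_q)U_q,V_q\rangle|\le\frac{\cE}{2(r+1)}+\frac{(r+1)^2}2e^{2\ell}\kappa.
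\end{equation}
By \eqref{mono} and \eqref{parseval}, every single-leg marginal of $\Pi_qV_q$ is dominated by $\Pi\Sigma_2\Pi\preceq e^{-2\ell}I_n$. We may thus apply Proposition~\ref{key} with $g=g_1$, $A=\Pi_qV_q$, and $\eta=e^{-\ell}$. Using \eqref{gbounds}, we obtain
\begin{equation}\label{low}
\sum_{q=1}^r|\langle U_q,\Pi_qV_q\rangle|\le\sum_{q=1}^r2b^qe^{-\ell}\cE\le3e^{-\ell/2}\cE.
\end{equation}

We now insert \eqref{high}--\eqref{low} into Lemma~\ref{stamlemma}. Since $(r+1)^2/2\le e^\ell$ and $r+1>\ell/(2\ln b)$,
\begin{equation*}
\Delta\le\Big(\frac{2\ln22+4\ln\ell}\ell+3e^{-\ell/2}\Big)\cE+e^{3\ell}\kappa.
\end{equation*}
As $e^{-\ell/2}\le2/(e\ell)$, the coefficient of $\cE$ is at most $(8.4+4\ln\ell)/\ell\le17\ln\ell/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Place the signals at the leaves of a binary tree of depth $\lceil\log_2K\rceil$. At each internal node, apply Proposition~\ref{two} to the sums of the signals in its two subtrees. These defects telescope to $\Delta$. Each signal lies below at most $\lceil\log_2K\rceil$ internal nodes, and each pair of signals is separated at exactly one node. Since covariances of independent vectors add, summing over the nodes gives \eqref{mainbound}. For \eqref{rate}, take $\ell=\lfloor\frac14\ln(1/\delta)\rfloor$, so that $e^{3\ell}\kappa\le\delta^{1/4}\cE$.
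\end{proof}

Theorem~\ref{example} and Corollary~\ref{tensor} are proved in Appendices~\ref{A1} and~\ref{A2}.

\section{Conclusion}
We have shown that rank-one equivalence is an instance of a general property of the Gaussian channel. Independent signals with incoherent covariances have nearly additive mutual information, provided that there are not too many of them. For $\delta\le e^{-8}$ and $2\le K\le1/\delta$, the supremum of $\Delta/\cE$ over all systems of $K$ signals with $\kappa\le\delta\cE$ lies between
\begin{equation*}
\frac1{160}\,\frac{\ln K}{\ln(1/\delta)}\quad\text{and}\quad C\,\frac{\ln K\,\ln\ln(1/\delta)}{\ln(1/\delta)}.
\end{equation*}

We have not closed the gap between these bounds. The iterated logarithm comes from the factor $(22\ell^2)^q$ in Proposition~\ref{key}, and we expect the smaller order to be the true one. Our optimality statement also concerns bounds that are uniform over the laws of the signals. The prior in Theorem~\ref{example} is sparse and depends on $N$, and we do not claim that the range of ranks in Corollary~\ref{tensor} is the best possible for a fixed i.i.d.\ prior.

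\appendices
\section{Interference between sparse spikes}\label{A1}
We prove Theorem~\ref{example}. The loss arises because a sum does not reveal the order of its terms, an effect familiar from unsourced random access \cite{polyanskiy}.

Let $N:=\lceil\delta^{-4}\rceil$ and $a:=\sqrt{8\ln N}$. Let $u_1,\ldots,u_K$ be independent and uniform on $[N]$. Take the $k$-th column of $X$ to be $\theta e_{u_k}$, multiplied by an independent uniform sign if $p$ is even, where $\theta>0$ solves $\theta^p\sqrt{\lambda(p-1)!/N^{p-1}}=a$. The $k$-th spike equals $a$ at the entry $(u_k,\ldots,u_k)$ and vanishes elsewhere, so we identify it with $S_k=ae_{u_k}\in\R^N$.

Each $\Sigma_k$ is $a^2/N$ times the same projection of rank $N-1$. Since $\ln N/N\le4\delta^4\ln(1/\delta)$ and $K\le1/\delta$,
\begin{equation*}
\frac\kappa\cE=\frac{(K-1)a^2}{2N}\le16\delta^3\ln(1/\delta)\le\delta.
\end{equation*}
Moreover, $\cE\le8K\ln N\le40K\ln(1/\delta)$.

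A single spike is almost perfectly decodable. Indeed, using $\ln(1+\sum_ix_i)\le\sum_i\sqrt{x_i}$ for $x_i\ge0$, its conditional entropy satisfies
\begin{align*}
H(u_1\mid S_1+W)&=\E\ln\Big(1+\sum_{i=2}^Ne^{a(W_i-W_1)-a^2}\Big)\\
&\le Ne^{-a^2/4}=1/N.
\end{align*}
Thus $I(S_k)\ge\ln N-1/N$. On the other hand, the sum of the spikes takes only $\binom{N+K-1}K$ values, so
\begin{equation*}
I\Big(\sum_kS_k\Big)\le K\ln N-\ln K!+\frac{K(K-1)}{2N}.
\end{equation*}
As $K!\ge K^{K/2}$ and $(K+1)/(2N)\le\delta^3\le\frac14\ln2$, we conclude that
\begin{equation*}
\Delta\ge\ln K!-\frac{K(K+1)}{2N}\ge\frac{K\ln K}4\ge\frac{\cE\ln K}{160\ln(1/\delta)}.
\end{equation*}

\section{Covariances of tensor spikes}\label{A2}
We prove Corollary~\ref{tensor}, which is trivial for $K=1$. Below, $C$ denotes constants depending only on $p,d,D,\lambda$. Let $S_k\in\R^{\cI}$ be the contribution of block $k$ to \eqref{model}. By (A2) and H\"older's inequality, $\E S_{k,\bi}^2\le CN^{1-p}$. Hence $\Tr\Sigma_k\le CN$ for every $k$.

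Now let $k\ge2$, so that block $k$ is centered. By (A1), the covariance of $S_{k,\bi}$ and $S_{k,\bi'}$ vanishes if $\bi$ and $\bi'$ share no index. It also vanishes if some index outside $\bi$ occurs exactly once in $\bi'$. For fixed $\bi$, each remaining $\bi'$ contains at most $\lfloor(p-1)/2\rfloor\le p-2$ distinct indices outside $\bi$. So every row of $\Sigma_k$ has at most $CN^{p-2}$ nonzero entries, and the operator norm of $\Sigma_k$ is at most $C/N$. Every pair of blocks contains a centered one, whence
\begin{equation*}
\cE\le CKN,\qquad\kappa\le CK^2.
\end{equation*}
Similarly, for $k\ge2$, the mean $\E S_{k,\bi}$ vanishes unless $\bi$ has a repeated index. There are at most $CN^{p-1}$ such tuples, so $|\langle\E S_k,\E S_l\rangle|\le C$ for all $k<l$.

By \eqref{free} and the independence of the blocks,
\begin{equation*}
NMF_{N,M}-\sum_kNM_kF_N^{(k)}=\Delta+\sum_{k<l}\langle\E S_k,\E S_l\rangle.
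\end{equation*}
Apply \eqref{mainbound} with $\ell=\lfloor\frac16\ln N\rfloor$, for which $e^{3\ell}\le\sqrt N$, and recall that $\Delta\ge0$. The right-hand side is then bounded in absolute value by
\begin{equation*}
C\Big(KN\,\frac{\ln K\ln\ln N}{\ln N}+K^2\sqrt N\Big).
\end{equation*}
Dividing by $NM\ge NK$ completes the proof.

\end{document}
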